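# Subtract the Gradient: A Short Proof of the CRAFT Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-free aggregation in federated learning aligns the server update with the uploaded client updates, whereas convergence is measured by the gradient of the global objective. For the CRAFT method, Wang, Liu, and Thuerey connect the two through three lemmas. We give a direct proof of their convergence theorem from one observation: the CRAFT update still conflicts with no client after a fixed multiple of the global gradient is subtracted from it. The subtracted part supplies the descent, and the remainder satisfies linear inequalities that can simply be averaged. The proof has three displayed inequalities and needs no lower bound on the norm of any client update or client gradient. It keeps the original assumptions, covers all positive step sizes and unequal numbers of local steps, and slightly sharpens the drift constant.

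## 1 Introduction

In federated learning (FL) [2], clients train copies of a shared model on their own data, and a server combines the resulting updates. When the data differ across clients, the average update may point against some of them. CRAFT, introduced by Wang, Liu, and Thuerey [1], prevents this by prescribing a positive inner product between the server update and each normalized client update.

The main theorem of [1], Theorem A.4, bounds the average squared gradient norm of the global objective. Its proof follows a chain of norms. The alignment constraint produces the norm of a client update. This is bounded below using the norm of the client gradient, a weighted sum of those is bounded below using the norm of the global gradient, and the last norm is converted into its square. Local drift has to be controlled both in an inner product and in a norm.

In this paper, we remove that chain. We write the server update as

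$$
\mathbf g_t=c\nabla F(\boldsymbol\theta_t)+\mathbf w,
$$

where $F$ is the global objective and $c$ is the constant in the theorem. Our contributions are the following.

- **A direct proof of the full theorem.** By Cauchy–Schwarz, $\mathbf w$ has a nonnegative inner product with every client update. Averaging over local steps and clients shows that $\langle\nabla F(\boldsymbol\theta_t),\mathbf w\rangle$ is nonnegative up to one drift error. The usual analysis of gradient descent then finishes the proof.
- **The same argument for the extensions.** The gradient-norm, layer-wise, and inexact-alignment bounds of [1] each follow from a small change to this proof, with constants no larger than the original ones.

## 2 Related work

**Conflict mitigation.** CRAFT builds on ConFIG [3], which obtains a conflict-free direction from a linear system of normalized gradients. The proof in [1] is the only earlier proof of the CRAFT bound that we know. The closest later result concerns FedPCD [4], which uses inequality constraints and rescales its update. Its $\mathcal O(1/T)$ guarantee requires a uniform angular margin, a common number of local steps, and upper bounds on both learning rates. It therefore does not contain the theorem considered here.

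**Multi-objective optimization and margins.** Non-conflicting directions form the dual cone of the individual gradients [5, 6]. Hu, Ho, and Yu [7] derive convergence for many aggregation rules from this condition and a general alignment criterion, working with gradients at the current iterate. The geometry behind our proof is classical in linear feasibility: a point with positive margin is the center of a ball contained in the feasible cone [8, 9]. Splitting an update into a gradient term and a remainder is also familiar, for example from CAGrad [10] and from gradient methods with errors [11]. Our contribution is to apply the ball property to the particular shift $c\nabla F(\boldsymbol\theta_t)$ before accounting for local drift.

**Local training.** Reading a normalized upload as an average of local gradients follows FedNova [12]. Bounding drift by the length of the local path is standard [13], and we use the same estimate as [1], derived again below. The final descent and telescoping step is also standard and is shared with [1].

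## 3 Problem setup and preliminaries

### 3.1 Federated optimization

We use the notation of [1]. There are $N$ clients with differentiable losses $f_i:\mathbb R^d\to\mathbb R$ and weights $\rho_i>0$ summing to one. The global objective is $F=\sum_{i=1}^N\rho_if_i$, and all norms are Euclidean. Every client takes part in every round.

**Client-side.** In round $t$, client $i$ starts from $\boldsymbol\theta_i^{t,0}=\boldsymbol\theta_t$ and takes $K_i\ge1$ gradient steps with learning rate $\eta_l>0$. Its iterates and its upload are

$$
\boldsymbol\theta_i^{t,k+1}=\boldsymbol\theta_i^{t,k}-\eta_l\nabla f_i(\boldsymbol\theta_i^{t,k}),
\qquad
\mathbf g_i^t:=\boldsymbol\theta_t-\boldsymbol\theta_i^{t,K_i}
=\eta_l\sum_{k=0}^{K_i-1}\nabla f_i(\boldsymbol\theta_i^{t,k}).
\tag{3.1}
$$

**Server-side.** The server selects a direction $\mathbf g_t$ and sets $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta_g\mathbf g_t$, where $\eta_g>0$.

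### 3.2 Conflicts and the CRAFT update

A vector *conflicts* with client $i$ if its inner product with $\mathbf g_i^t$ is negative. CRAFT chooses $\mathbf g_t$ as close as possible to a reference direction subject to

$$
\langle\mathbf g_i^t,\mathbf g_t\rangle=\rho_i\|\mathbf g_i^t\|,
\qquad i=1,\dots,N.
\tag{3.2}
$$

In [1], this system is written as $\mathbf U_t\mathbf g_t=\boldsymbol\rho$, where the rows of $\mathbf U_t$ are the uploads scaled to unit length. In the *feasible full-vector setting* of that paper, (3.2) holds in every round. The reference direction plays no role in the analysis.

## 4 Convergence analysis

### 4.1 Assumptions

The following are Assumptions A.1–A.3 of [1].

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Lower bound).** Some $F^\star\in\mathbb R$ satisfies $F\ge F^\star$ on $\mathbb R^d$.

**Assumption 4.3 (Gradient and update bounds).** For some $G_f,G>0$, we have $\|\nabla f_i(\boldsymbol\theta)\|\le G_f$ and $\|\mathbf g_t\|\le G$ for all $i$, $\boldsymbol\theta$, and $t$.

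As a convex combination of the client gradients, $\nabla F$ is also $L$-Lipschitz and bounded in norm by $G_f$. Integrating along a segment gives the usual descent inequality [14, Lemma 1.2.3]:

$$
F(\boldsymbol\theta-\mathbf v)-F(\boldsymbol\theta)
=-\int_0^1\langle\nabla F(\boldsymbol\theta-s\mathbf v),\mathbf v\rangle\,ds
\le-\langle\nabla F(\boldsymbol\theta),\mathbf v\rangle+\frac L2\|\mathbf v\|^2.
\tag{4.1}
$$

### 4.2 Main results

The constants of [1] are

$$
K_{\max}:=\max_iK_i,\qquad
\rho_{\min}:=\min_i\rho_i,\qquad
c:=\frac{\rho_{\min}}{G_f},\qquad
B_{\mathrm{drift}}:=\frac{LG_f}{2}\Bigl(G+\sum_{i=1}^N\rho_i^2\Bigr).
$$

**Theorem 4.4 (CRAFT Convergence Bound [1, Theorem A.4]).** *In the setting of Section 3, let (3.2) and Assumptions 4.1–4.3 hold. Then every $T\ge1$ satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla F(\boldsymbol\theta_t)\|^2
\le
\frac{F(\boldsymbol\theta_0)-F^\star}{c\eta_gT}
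+\frac{L\eta_gG^2}{2c}
+\frac{B_{\mathrm{drift}}}{c}\,\eta_l(K_{\max}-1).
\tag{4.2}
$$

Substituting $\eta_g=\Theta(1/\sqrt T)$ gives the rate $\mathcal O(1/\sqrt T)+\mathcal O(\eta_l(K_{\max}-1))$ of [1, Corollary A.5].

*Proof.* Fix a round $t$, and put $\mathbf w:=\mathbf g_t-c\nabla F(\boldsymbol\theta_t)$ and $D:=\frac12LG_f\eta_l(K_{\max}-1)$. The subtracted vector has norm at most $cG_f=\rho_{\min}$. Hence $\|\mathbf w\|\le G+\rho_{\min}$, and (3.2) and Cauchy–Schwarz show that $\mathbf w$ conflicts with no client:

$$
\langle\mathbf g_i^t,\mathbf w\rangle\ge(\rho_i-\rho_{\min})\|\mathbf g_i^t\|\ge0.
\tag{4.3}
$$

Each local step has length at most $\eta_lG_f$, so $\nabla f_i(\boldsymbol\theta_i^{t,k})$ is within $Lk\eta_lG_f$ of $\nabla f_i(\boldsymbol\theta_t)$. The mean of $k=0,\dots,K_i-1$ is at most $(K_{\max}-1)/2$. Therefore

$$
\frac{\langle\mathbf g_i^t,\mathbf w\rangle}{\eta_lK_i}
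=\frac1{K_i}\sum_{k=0}^{K_i-1}\langle\nabla f_i(\boldsymbol\theta_i^{t,k}),\mathbf w\rangle
\le\langle\nabla f_i(\boldsymbol\theta_t),\mathbf w\rangle+D\|\mathbf w\|.
\tag{4.4}
$$

The left side is nonnegative, so averaging with the weights $\rho_i$ gives $-\langle\nabla F(\boldsymbol\theta_t),\mathbf w\rangle\le D(G+\rho_{\min})$. Since $\mathbf g_t=c\nabla F(\boldsymbol\theta_t)+\mathbf w$, inequality (4.1) with $\mathbf v=\eta_g\mathbf g_t$ yields

$$
F(\boldsymbol\theta_{t+1})-F(\boldsymbol\theta_t)
\le-c\eta_g\|\nabla F(\boldsymbol\theta_t)\|^2+\eta_gD(G+\rho_{\min})+\frac{L\eta_g^2G^2}{2}.
\tag{4.5}
$$

Sum over $t=0,\dots,T-1$, use $F(\boldsymbol\theta_T)\ge F^\star$, and divide by $c\eta_gT$. This gives (4.2), because $\rho_{\min}=\sum_i\rho_i\rho_{\min}\le\sum_i\rho_i^2$. $\qquad\blacksquare$

**Interpretation.** A CRAFT step is a gradient step of size $c\eta_g$ plus a step that conflicts with no client. To first order, the second part can increase $F$ only through local drift.

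The proof gives (4.2) with $B_{\mathrm{drift}}$ replaced by

$$
B_0:=\frac{LG_f}{2}(G+\rho_{\min})\le B_{\mathrm{drift}}.
$$

It also uses (3.2) only through the inequality $\langle\mathbf g_i^t,\mathbf g_t\rangle\ge\rho_{\min}\|\mathbf g_i^t\|$. It thus covers exact solutions of the stabilized system in [1], whose rows are $\mathbf g_i^t/(\|\mathbf g_i^t\|+\varepsilon)$.

### 4.3 Comparison with the original proof

Both proofs use the path-length estimate and the descent inequality. They differ in the steps that connect these two facts.

| Step | Proof in [1] | Proof above |
|---|---|---|
| Use of the constraint | Identity with $\lVert\mathbf g_i^t\rVert$ on the right | Sign condition (4.3), by Cauchy–Schwarz |
| Drift in the inner product | Error vector, Lemmas A.6 and A.8 | Inequality (4.4) |
| Drift in the upload norm | Reverse triangle inequality, Lemma A.8 | Not needed |
| From client gradient norms to the global norm | Lower bound on $\sum_i\rho_i^2\lVert\nabla f_i\rVert$, Lemma A.7 | Not needed |
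| Obtaining $\lVert\nabla F\rVert^2$ | Separate conversion, Lemma A.7 | Appears on expanding $\langle\nabla F,\mathbf g_t\rangle$ |

The saving comes from linearity. Condition (3.2) is nonlinear in the upload, so perturbing it and averaging it each require an estimate for a norm. The condition $\langle\mathbf g_i^t,\mathbf w\rangle\ge0$ is linear in the upload and uses the same $\mathbf w$ for all clients, so neither estimate arises.

## 5 Conclusions and limitations

We proved the CRAFT convergence bound by subtracting a multiple of the global gradient from the server update and averaging the resulting linear inequalities. Appendix A obtains the three extensions in [1] in the same way.

The limitations of the original theorem remain. It concerns full participation and exact local gradients. It also assumes that the constraints can be met by bounded updates, which forces the convex hull of the unit-normalized uploads to stay at distance at least $\rho_{\min}/G$ from the origin. We do not address when this holds along a training run.

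## Appendix A Extensions of the analysis

This appendix recovers Corollaries A.10–A.12 of [1], in that order. None of it is needed for Theorem 4.4. Assumptions 4.1–4.3 hold throughout.

### A.1 Average gradient norm

**Corollary A.1 (Gradient-Norm Bound).** *If (3.2) holds in every round, then for all $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla F(\boldsymbol\theta_t)\|
\le
\frac{F(\boldsymbol\theta_0)-F^\star}{\rho_{\min}\eta_gT}
+\frac{L\eta_gG^2}{2\rho_{\min}}
+\frac{B_0}{\rho_{\min}}\,\eta_l(K_{\max}-1).
$$

*Proof.* Take $\mathbf w=\mathbf g_t-\rho_{\min}\nabla F(\boldsymbol\theta_t)/\|\nabla F(\boldsymbol\theta_t)\|$, or $\mathbf w=\mathbf g_t$ if the gradient vanishes. The subtracted vector still has norm at most $\rho_{\min}$, so (4.3) and (4.4) are unchanged. In (4.5), the quantity $c\|\nabla F(\boldsymbol\theta_t)\|^2$ becomes $\rho_{\min}\|\nabla F(\boldsymbol\theta_t)\|$. Sum over $t$ and divide by $\rho_{\min}\eta_gT$. $\qquad\blacksquare$

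### A.2 Layer-wise projection

Partition the coordinates into $Q$ blocks, indicated by a superscript $q$. Feasible layer-wise CRAFT satisfies $\langle\mathbf g_i^{t,q},\mathbf g_t^q\rangle=\rho_i\|\mathbf g_i^{t,q}\|$ for all $i$, $t$, and $q$, in place of (3.2).

**Corollary A.2 (Layer-Wise Bound).** *Feasible layer-wise CRAFT satisfies (4.2). Suppose also that every $\nabla^qf_i$ is $L_q$-Lipschitz on $\mathbb R^d$ and that $\|\mathbf g_t^q\|\le G^q$ for all $t$ and $q$. Then (4.2) also holds with $G^2$ replaced by $\sum_q(G^q)^2$ and $B_{\mathrm{drift}}$ replaced by $\frac{G_f}{2}\sum_qL_q(G^q+\rho_{\min})$.*

*Proof.* Adding the block constraints gives $\langle\mathbf g_i^t,\mathbf g_t\rangle=\rho_i\sum_q\|\mathbf g_i^{t,q}\|\ge\rho_i\|\mathbf g_i^t\|$. Thus (4.3) holds for $\mathbf w=\mathbf g_t-c\nabla F(\boldsymbol\theta_t)$, and the first claim follows as before.

For the second claim, apply Cauchy–Schwarz block by block in (4.4). The factor $L\|\mathbf w\|$ in the error term becomes $\sum_qL_q\|\mathbf w^q\|\le\sum_qL_q(G^q+\rho_{\min})$. Use $\|\mathbf g_t\|^2\le\sum_q(G^q)^2$ in the descent step and sum over $t$. $\qquad\blacksquare$

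### A.3 Inexact alignment

**Corollary A.3 (Bound with Residuals).** *Replace (3.2) by $\langle\mathbf g_i^t,\mathbf g_t\rangle=(\rho_i+\delta_{t,i})\|\mathbf g_i^t\|$, where $\delta_{t,i}\in\mathbb R$. Then (4.2) holds after adding the following term to its right side:*

$$
\frac{G_f}{cT}\sum_{t=0}^{T-1}\sum_{i=1}^N\rho_i|\delta_{t,i}|.
$$

*Proof.* With $\mathbf w=\mathbf g_t-c\nabla F(\boldsymbol\theta_t)$, inequality (4.3) becomes $\langle\mathbf g_i^t,\mathbf w\rangle\ge-|\delta_{t,i}|\,\|\mathbf g_i^t\|$. By (3.1), $\|\mathbf g_i^t\|\le\eta_lK_iG_f$, so the left side of (4.4) is at least $-G_f|\delta_{t,i}|$. The right side of (4.5) therefore gains $\eta_gG_f\sum_i\rho_i|\delta_{t,i}|$. Sum over $t$ and divide by $c\eta_gT$. $\qquad\blacksquare$

The corresponding term in [1, Corollary A.12] has the factor $G_f+D$ in place of $G_f$.
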